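# Two Neurons Suffice: A Short Proof That CKGConv Matches GD-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from Continuous Kernel Graph Convolution (CKGConv) are as powerful as the Generalized Distance Weisfeiler-Lehman (GD-WL) test. The existing proof sorts nodes by distance, encodes each resulting multiset injectively, and relies on feed-forward networks to realize the encoding. In this work, we give a proof that needs none of these steps. Two different histograms of distance-feature pairs have an outermost point of disagreement, and the product of one kernel neuron and one feed-forward neuron isolates that point. The theorem follows by induction, with no external lemma, for both ReLU and GELU. With one standard fact about analytic functions, the same argument shows that a single GELU channel with random weights suffices for graphs of all sizes.

## 1. Introduction

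The expressiveness of graph transformers is commonly measured against the GD-WL test (Zhang et al., 2023). Ma et al. (2024) showed that attention is not needed to reach this level. Their main theorem (Proposition 3.1 there) concerns the CKGCN, a stack of globally supported CKGConv layers and feed-forward networks (FFNs). It states that, with suitable kernels, a CKGCN matches GD-WL. Their proof treats graphs with at most $n$ nodes and uses one layer per round.

Proofs of such theorems usually construct a *code*: the colors are represented so that a multiset can be recovered from a sum. Aggregation destroys this property, so one must also show that a neural network can restore it at every layer.

We avoid codes altogether. A layer only has to give different outputs to two nodes whose multisets differ, and it may use a separate channel for each pair of nodes. For one pair, it is enough to detect one entry at which the multisets differ. We choose an extreme entry, because a single neuron can cut an extreme point off from a finite set.

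This paper makes the following contributions:

- We give a *self-contained proof* of the theorem of Ma et al. (2024), with one layer per round. It uses no multiset-encoding lemma, no interpolation or universal approximation, and no linear independence.
- The kernels and FFNs are *explicit ReLU or GELU neurons*. The proof accounts for the scaling factor $1/|\mathcal V|$ and for graph pooling.
- For GELU, we *remove the bound on the graph size* and reduce each layer to one channel.

## 2. Related Work

**Injective Multiset Encodings.** Xu et al. (2019, Lemma 5) construct a function whose sums determine bounded multisets over a countable set, and they appeal to universal approximation to model it. Zhang et al. (2023) simulate GD-WL with one attention head per distance value. Ma et al. (2024) combine these two ideas for CKGConv. Black et al. (2024) extend the transformer result to other relative positional encodings.

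**Linearly Independent Color Codes.** Morris et al. (2019) simulate 1-WL by keeping the features of different colors linearly independent. Barceló et al. (2022) treat edge labels and multiplicative messages, starting from linearly independent features. Le and Weber (2026) maintain such codes in another edge-aware architecture. Bravo et al. (2024) give a short proof for one-dimensional message passing through linear independence over $\mathbb Q$. Stoll et al. (2025) simulate GD-WL with softmax attention using the Lindemann-Weierstrass theorem.

**Separating Measures with Neurons.** The closest work to ours is that of Amir et al. (2023). Reversing an argument of Cybenko (1989), they deduce from universal approximation that one neuron can separate two distinct compactly supported measures. They then use analyticity to obtain one-dimensional message-passing networks with random weights. Hordan et al. (2024) prove a one-neuron result for a higher-order architecture that also multiplies learned features. The analyticity step in our Proposition 3.2 comes from this line of work and from Bravo et al. (2024).

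Two other ingredients are familiar. Separating inputs one pair at a time is standard in universality proofs (e.g., Chen et al., 2019). Cutting off an extreme sample with a ReLU underlies triangular interpolation arguments (e.g., Zhang et al., 2017). Our contribution is to apply this cut to the *difference of two histograms*, where it gives the whole theorem directly.

## 3. Methodology

### 3.1 Preliminary: GD-WL and CKGCN

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite and nonempty. It carries node attributes $\mathbf x^0_v\in\mathbb R^{C_0}$ and a generalized distance $d(v,u)\in\mathbb R^K$. We use just one property of distances: there is a set $Z\subseteq\mathbb R^K$, common to all graphs, such that

$$d(v,u)\in Z\iff u=v. \tag{1}$$

For any metric, including the shortest-path and resistance distances, take $Z=\{0\}$. An infinite distance is stored as a reserved value such as $-1$. For relative random walk probabilities, rescaled or not, take the vectors with nonzero first coordinate. Black et al. (2024) call this property *diagonal awareness*.

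GD-WL starts from $\chi^0(v)=\mathbf x^0_v$ and, with an injective hash, computes

$$\chi^{\ell}(v)=\operatorname{hash}\big(\{\!\!\{(d(v,u),\chi^{\ell-1}(u)):u\in\mathcal V\}\!\!\}\big). \tag{2}$$

It *distinguishes two graphs at round $\ell$* if their multisets of round-$\ell$ colors differ. Each round-$(\ell+1)$ color determines that multiset for its graph. Hence graphs distinguished at one round remain distinguished at all later rounds.

A CKGCN layer applies an FFN and then a globally supported depthwise convolution:

$$\mathbf x^{\ell}_v=\mathbf W^\ell\Big(\frac1{|\mathcal V|}\sum_{u\in\mathcal V}\boldsymbol\psi^\ell(d(v,u))\odot\mathtt{FFN}^\ell(\mathbf x^{\ell-1}_u)\Big)+\mathbf b^\ell. \tag{3}$$

After $L$ layers, the graph output is the sum or the mean of $\mathtt{FFN}^{L+1}(\mathbf x^L_v)$ over the nodes. Our results hold for either choice. Like the original proof, Eq. (3) omits residual connections and normalization. Appendix A restores them.

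### 3.2 Two-Neuron Channels

We set $\mathbf W^\ell=\mathbf I$ and $\mathbf b^\ell=\mathbf 0$, and let each coordinate of the kernel and of the FFN be a single neuron. A channel is then specified by two real-valued affine functions $\alpha$ and $\beta$, and it computes

$$v\longmapsto\frac1{|\mathcal V|}\sum_{u\in\mathcal V}\sigma\big(\alpha(d(v,u))\big)\,\sigma\big(\beta(\mathbf x^{\ell-1}_u)\big). \tag{4}$$

Here $\sigma$ is ReLU or GELU. The latter, $\sigma(t)=t\,\Phi(t)$ with $\Phi$ the standard normal distribution function, is the default of Ma et al. (2024). Both satisfy

$$\lim_{\lambda\to\infty}\sigma(\lambda t)/\lambda=\max(t,0)\qquad\text{for all }t\in\mathbb R. \tag{5}$$

### 3.3 Theory: Two-Neuron Channels Match GD-WL

**Proposition 3.1.** *Let $\mathfrak G$ be a finite family of graphs, let $L\ge1$, and let $\sigma$ be ReLU or GELU. There is an $L$-layer CKGCN such that:*

1. *for all $0\le\ell\le L$ and all nodes $v,w$ of possibly different graphs in $\mathfrak G$, we have $\mathbf x^\ell_v=\mathbf x^\ell_w$ if and only if $\chi^\ell(v)=\chi^\ell(w)$;*
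2. *two graphs in $\mathfrak G$ have different outputs if and only if GD-WL distinguishes them at round $L$.*

*Conversely, no $L$-layer CKGCN separates two graphs that GD-WL does not distinguish at round $L$.*

See Appendix B.1 for the proof. To recover the theorem of Ma et al. (2024), let $\mathfrak G$ consist of all graphs with at most $n$ nodes over a finite attribute set. Since there are finitely many pairs of graphs, a single $L$ covers every pair that GD-WL ever distinguishes.

The next statement allows graphs of all sizes at once, and countably many attribute values.

**Proposition 3.2.** *For GELU, Proposition 3.1 holds for every countable family $\mathfrak G$, with one channel (4) per layer and one neuron before pooling. Independent standard normal coefficients for the affine functions work with probability one.*

See Appendix B.2 for the proof.

## 4. Relationship with Previous Work

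### 4.1 The Original Proof

Table 1 lists the steps of the proof of Ma et al. (2024) and what replaces them.

*Table 1. Ingredients of the two proofs.*

| Ma et al. (2024) | This work |
|---|---|
| List all distance values and split the multiset by distance | Not needed |
| Use an indicator function as each sub-kernel | One neuron per channel |
| Encode each part injectively by the lemma of Xu et al. (2019) | Choose one extreme point |
| Rely on the FFN to realize the encoding | One neuron per channel |
| Keep the projection injective through irrational weights | Not needed |

The lemma of Xu et al. concerns sums, whereas CKGConv takes means. Comparing graphs of different sizes therefore needs a further step, which the original proof does not spell out. We obtain it in one line from Eq. (1).

### 4.2 Other Routes

One could adapt a proof based on one-hot or linearly independent codes. Such a proof needs an additional lemma to turn distinct features back into codes after each aggregation. In Bravo et al. (2024), for example, this lemma is proved through Taylor coefficients and zeros of analytic functions. Our induction assumes only that different colors have different features, so there is nothing to restore.

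One could also derive our Lemma B.1 by applying the separation result of Amir et al. (2023) twice. That route rests on the universal approximation theorem. Ours rests on the fact that a finite set has a point of largest norm.

## 5. Limitations

Like the original theorem, our results assume exact arithmetic and say nothing about training. The construction in Proposition 3.1 is very wide, since it spends one channel on each pair of nodes. Proposition 3.2 removes this cost for GELU, but gives no lower bound on the gap between distinct outputs.

## 6. Conclusion

A CKGConv channel multiplies a function of the distance by a function of the feature. With one neuron in each factor, it can isolate an extreme point at which two histograms disagree. This is enough to match GD-WL round by round.

## Impact Statement

This paper simplifies the proof of a known theorem. We foresee no direct societal effects.

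## A. Model Architecture

The proofs do not depend on this appendix. It checks that our networks also fit the implemented architecture of Ma et al. (2024). We set the degree scalers and the inference-time BatchNorm layers to the identity.

**Residual Connections.** Write $\mathbf y^\ell=\mathtt{FFN}^\ell(\mathbf x^{\ell-1})$, and divide the hidden vector into slots for $\mathbf x^0,\mathbf y^1,\mathbf x^1,\dots,\mathbf x^L,\mathbf y^{L+1}$. The linear stem fills the first slot and sets the others to zero. Each sublayer reads one slot and writes into the next, so the residual connection only preserves the earlier slots. The output head reads the last slot.

The implemented blocks begin with the convolution, so an initial block with zero convolution computes $\mathbf y^1$. For one-hot attributes, the stem can compute $\mathbf y^1$ itself.

**Kernel Function.** The implemented kernel uses blocks $\mathbf z\mapsto\mathbf z+\mathtt{FC}(\sigma(\mathtt{FC}(\sigma(\mathbf z))))$, followed by an affine map. Let the stem send a distance $\mathbf p$ to $\mathbf z=(\mathbf p,-\mathbf p,\mathbf 0)$. Both activations satisfy $\sigma(t)-\sigma(-t)=t$, so the inner $\mathtt{FC}$ can compute every required $\alpha(\mathbf p)$. The outer $\mathtt{FC}$ writes the values $\sigma(\alpha(\mathbf p))$ into the zero coordinates, and the final map reads them off. Any further blocks get zero weights.

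## B. Theory and Proof

### B.1 CKGCN Matches GD-WL

**Lemma B.1.** *Let $\Delta:\mathbb R^K\times\mathbb R^C\to\mathbb R$ have finite, nonempty support $S$. There are affine functions $\alpha,\beta$ such that*

$$\sum_{(\mathbf p,\mathbf x)\in S}\Delta(\mathbf p,\mathbf x)\,\sigma(\alpha(\mathbf p))\,\sigma(\beta(\mathbf x))\neq0. \tag{6}$$

*Proof.* Among the second coordinates of points of $S$, choose $\mathbf x_*$ of largest Euclidean norm. Among the $\mathbf p$ with $(\mathbf p,\mathbf x_*)\in S$, choose $\mathbf p_*$ of largest norm. Put

$$a(\mathbf p)=\varepsilon+\langle\mathbf p_*,\mathbf p-\mathbf p_*\rangle,\qquad b(\mathbf x)=\varepsilon+\langle\mathbf x_*,\mathbf x-\mathbf x_*\rangle .$$

Whenever $\mathbf z\ne\mathbf z_*$ and $\|\mathbf z\|\le\|\mathbf z_*\|$, we have

$$2\langle\mathbf z_*,\mathbf z-\mathbf z_*\rangle=\|\mathbf z\|^2-\|\mathbf z_*\|^2-\|\mathbf z-\mathbf z_*\|^2<0.$$

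Hence, for small enough $\varepsilon>0$, every point of $S$ other than $(\mathbf p_*,\mathbf x_*)$ has $b(\mathbf x)<0$ (if $\mathbf x\neq\mathbf x_*$) or $a(\mathbf p)<0$ (if $\mathbf x=\mathbf x_*$).

Take $\alpha=\lambda a$ and $\beta=\lambda b$. By Eq. (5), the sum in Eq. (6) divided by $\lambda^2$ tends to $\varepsilon^2\Delta(\mathbf p_*,\mathbf x_*)\ne0$. Any large enough $\lambda$ therefore works. ∎

*Proof of Proposition 3.1.*

**Upper bound.** In any CKGCN, $\mathbf x^\ell_v$ is a function of the multiset

$$M_v=\{\!\!\{(d(v,u),\mathbf x^{\ell-1}_u):u\in\mathcal V\}\!\!\}.$$

By Eq. (2) and induction, $\mathbf x^\ell_v$ is thus a function of $\chi^\ell(v)$. So equal colors give equal features, and equal multisets of round-$L$ colors give equal outputs. It remains to separate unequal ones.

**Nodes.** Claim 1 holds for $\ell=0$. Suppose that it holds for $\ell-1$, and let $\chi^\ell(v)\ne\chi^\ell(w)$. Then $M_v\ne M_w$ by Eq. (2).

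Let $\mu_v(\mathbf p,\mathbf x)$ be the fraction of the elements of $M_v$ that equal $(\mathbf p,\mathbf x)$. By Eq. (1), the points with $\mathbf p\in Z$ have total mass $1/|M_v|$. Thus $\mu_v$ determines $|M_v|$, and hence $M_v$. It follows that $\mu_v\neq\mu_w$.

Apply Lemma B.1 to $\Delta=\mu_v-\mu_w$. The sum in Eq. (6) is exactly the value of channel (4) at $v$ minus its value at $w$, so this channel separates $v$ from $w$. Give layer $\ell$ one such channel for each of the finitely many pairs with different colors, or an arbitrary channel if there is no such pair. This proves claim 1 for $\ell$.

**Graphs.** Let GD-WL distinguish $\mathcal G$ and $\mathcal H$ at round $L$. Let $\nu_{\mathcal G}$ and $\nu_{\mathcal H}$ be their histograms of the features $\mathbf x^L_v$, using counts for sum pooling and fractions for mean pooling. The counts differ by claim 1. The fractions differ too. Otherwise the graphs would share a round-$L$ color, so they would have the same size by Eq. (2), and hence the same counts.

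Apply Lemma B.1 to $\Delta(\mathbf 0,\mathbf x)=\nu_{\mathcal G}(\mathbf x)-\nu_{\mathcal H}(\mathbf x)$, with $\Delta=0$ elsewhere. The factor $\sigma(\alpha(\mathbf 0))$ is common to all terms, so the neuron $\sigma\circ\beta$ has different pooled values on $\mathcal G$ and $\mathcal H$. Give $\mathtt{FFN}^{L+1}$ one such neuron for each distinguished pair. This proves claim 2. ∎

### B.2 One Channel Suffices for All Graph Sizes

We use the following fact: a real-analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a set of Lebesgue measure zero (Mityagin, 2020).

*Proof of Proposition 3.2.* Follow the induction in Appendix B.1. Condition on layers $1,\dots,\ell-1$, and suppose that they satisfy claim 1.

For a pair with $\chi^\ell(v)\neq\chi^\ell(w)$, consider the difference between the values of channel (4) at $v$ and at $w$. It is analytic in the coefficients of $\alpha$ and $\beta$, because GELU is analytic. By Lemma B.1 applied to $\mu_v-\mu_w$, it is not identically zero. A random channel therefore separates this pair with probability one. There are countably many pairs, so with probability one it separates all of them.

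The same reasoning applies to the pooled neuron $\sigma\circ\beta$ and the countably many pairs of graphs. ∎
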